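\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Price of Polynomial Time for Linear Frequency Queries Under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many analyses of private categorical data ask for a list of linear functions of the category frequencies, called a workload. Under $\epsilon$-local differential privacy (LDP), the best mechanism for a workload solves an optimization problem of exponential size. We determine how closely a polynomial-time method can approach it. For every $\epsilon>0$, the best attainable factor in mean squared error is
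\[
\rho(\epsilon)=\frac{\sinh^2(\epsilon/2)}{m^2},\qquad\text{where } m=(e^\epsilon-1)\,\E(G-m)_+,\quad G\sim\mathcal N(0,1).
\]
This factor tends to $\pi/2$ as $\epsilon\to0$ and grows like $e^\epsilon/(8\epsilon)$ as $\epsilon\to\infty$.

Specifically, we show that (i) for large samples, a polynomial-time non-adaptive mechanism has error at most $\rho(\epsilon)$ times the minimax error, plus the non-private sampling error, on every workload, and (ii) under the randomized Exponential Time Hypothesis, no polynomial-time protocol attains a smaller factor, even if it is adaptive, biased, and allowed to question individuals repeatedly. For $\epsilon\le3/2$, the assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ suffices. Locally private estimation therefore has a computational--statistical gap that is exponential in $\epsilon$, follows from a worst-case assumption, and can be computed exactly.

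\textbf{Keywords:} Local differential privacy, frequency estimation, optimal mechanisms, adaptive estimation, hardness of approximation
\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose each member of a population holds a private category $X\in[K]:=\{1,\dots,K\}$, drawn from an unknown probability vector $\theta$. An analyst typically wants certain linear functions of $\theta$, such as a histogram, a distribution function, range counts, or contingency tables. We write them as $W\theta$ and call the matrix $W$ the \emph{workload}. When the analyst is not trusted, individuals randomize their categories before sharing them.

\begin{defn}[Local differential privacy]
A mechanism $\mathcal M$ with inputs in $[K]$ is $\epsilon$-LDP if $\mathbb P(\mathcal M(x)\in A)\le e^\epsilon\,\mathbb P(\mathcal M(x')\in A)$ for all $x,x'\in[K]$ and all events $A$.
\end{defn}

Mechanisms with the same $\epsilon$ can differ greatly in accuracy. The optimal one can be found by a search over $2^K$ response patterns \citep{KOV}, which is feasible only for small $K$. Practical methods search less widely. \citet{AY} choose a mechanism from a small family and adapt the choice to past responses. They leave open how far this is from optimal, and they ask for tractable mechanisms that are approximately optimal. \citet{MMMM} pose the design problem for general workloads and attack it by gradient descent, without an approximation guarantee. Behind both works is one question: \emph{how close to the optimal error can an efficient, possibly adaptive, method come?}

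\paragraph{Contribution:}
This paper answers that question for linear workloads and mean squared error, at every privacy level. Throughout, $G$ is a standard normal variable with density $\varphi$ and upper tail $\bar\Phi$, and
\begin{equation}\label{eq:const}
\lambda:=e^\epsilon-1,\qquad \kappa:=\frac{\lambda^2}{4e^\epsilon}=\sinh^2\frac\epsilon2,\qquad m=\lambda\,\E(G-m)_+,\qquad \rho(\epsilon):=\frac{\kappa}{m^2}.
\end{equation}
The equation for $m$ has a unique solution, which is positive. Our contributions are the following.
\begin{itemize}
\item \textbf{An efficient mechanism:} For large samples, a non-adaptive mechanism built from one semidefinite program has error at most $\rho(\epsilon)$ times that of the best interactive protocol, plus the non-private error (Theorem \ref{thm:upper}). Its ingredients are known, and we compute its exact guarantee.
\item \textbf{A matching hardness result:} Under the randomized Exponential Time Hypothesis (ETH), no polynomial-time protocol improves on the factor $\rho(\epsilon)$, for any $\epsilon>0$ (Theorem \ref{thm:main}). This is our main result. It covers all adaptive protocols and all estimators. On the hard workloads, the precision of an optimal protocol grows like $e^\epsilon/4$, while that of an efficient protocol grows like $2\epsilon$.
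\item \textbf{NP-hardness at high privacy:} For $\epsilon\le3/2$, the same threshold holds if $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem \ref{thm:np}).
\end{itemize}

\paragraph{Outline:}
Section \ref{sec:lit} reviews earlier work, and Section \ref{sec:problem} defines the problem. Section \ref{sec:mech} presents the mechanism. Section \ref{sec:hard} constructs the hard workloads, and Section \ref{sec:theory} states the hardness theorems. Section \ref{sec:num} evaluates the threshold, and Section \ref{sec:concl} concludes. The proofs are in the appendix.

\section{Related Literature}\label{sec:lit}
\citet{KOV} reduced mechanism design for a large class of utilities to a linear program of exponential size. \citet{Stein} developed an efficiency theory in which one maximizes the Fisher information over mechanisms and adapts to the unknown parameter in two steps. Explicit optima are known under symmetry. Subset selection is optimal for the histogram \citep{YB,Pan}, and the PrivUnit mechanism of \citet{BDFKR} is optimal among unbiased non-interactive protocols on the sphere \citep{AFT}. For binary hypothesis testing with an $f$-divergence utility, \citet{GNCI} compute an optimal mechanism in polynomial time. Our result rules out such an algorithm for general workloads.

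For general workloads and small $\epsilon$, \citet{ENU} showed that factorization mechanisms are optimal among non-interactive protocols, for maximum error and up to logarithmic factors. Our mechanism composes a factorization with PrivUnitG, the Gaussian version of PrivUnit due to \citet{AFT}. The factorization norm we use and its dual formula appear in \citet{NT}. Our statistical lower bound follows the Fisher information approach of \citet{YB} and \citet{BCO}, with the van Trees inequality \citep{GL}. To our knowledge, the literature contains no hardness of approximation result for this design problem.

The hardness proof borrows several ideas. \citet{FK} used zero-knowledge proofs to pass from a maximization problem to a covering problem, the chromatic number. We need a similar passage, and we use secret sharing in the manner of \citet{Chaum} and \citet{IKOS}. Encoding a formula in about $\sqrt s$ unentangled vectors, where $s$ is its size, is due to \citet{ABDFS}; see also \citet{CD}. We use the product test and the repetition argument of \citet{HM}. \citet{BBHKSZ} connected these results to fourth moments of linear forms. To obtain an exact threshold we must control entire distributions, which we do through normal approximation on Wiener chaos \citep{NP}. Finally, $\pi/2$ is the approximation threshold of the positive semidefinite Grothendieck problem \citep{BRS}. The proof of Theorem \ref{thm:np} adapts the decoding argument of that paper and of \citet{GRSW}.

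\section{Problem definition and general framework}\label{sec:problem}
A workload $W$ has columns $w_1,\dots,w_K\in\mathbb Q^d$ and bit length $|W|$. Norms are Euclidean unless marked otherwise. We write $\E_\theta$ for expectation when $X\sim\mathrm{Cat}(\theta)$, and $\Sigma_\theta$ for the covariance of $w_X$. Let $\sigma^2:=\max_\theta\Tr\Sigma_\theta$, so that $\sigma^2/n$ is the worst-case error of the non-private sample mean.

The data $X_1,\dots,X_n$ are independent draws from $\mathrm{Cat}(\theta)$. A \emph{protocol} proceeds in rounds. In each round, the past messages and public randomness determine an individual, who sends a randomized message that depends on that history, their own category, and their own coins. Individuals may speak many times. The protocol is $\epsilon$-LDP if changing one category changes the probability of any set of transcripts by a factor of at most $e^\epsilon$. This is the fully interactive model. It contains all sequentially adaptive schemes, including that of \citet{AY}.

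The protocol ends with an estimate $\hat w$, and its \emph{risk} is $\sup_\theta\E_\theta\|\hat w-W\theta\|^2$. Let $R_n^*(W)$ be the infimum of the risk over all $\epsilon$-LDP protocols, with no limit on computation. A \emph{polynomial-time protocol} is one randomized algorithm that, given $W$ and $n$, performs the computations of all parties in time polynomial in $|W|$ and $n$, and is $\epsilon$-LDP for every $W$ and $n$. The level $\epsilon$ is a fixed constant.

We also consider the design problem that an adaptive scheme faces once it has an estimate of $\theta$. A mechanism with output $Z\in\R^d$ is \emph{unbiased} if $\E[Z\mid X=x]=w_x$ for all $x$. Define
\[
V(\theta):=\inf\{\E_\theta\|Z-W\theta\|^2:\ Z\text{ is unbiased and }\epsilon\text{-LDP}\}.
\]
The law of a response is linear in $\theta$, so the Cram\'er--Rao bound at an interior $\theta$ is attained by an unbiased estimator. Hence $V(\theta)$ is the smallest such bound for $W\theta$ over all mechanisms. The Fisher utility of \citet{AY} corresponds to the workload that lists $K-1$ of the frequencies.

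\section{Constructing an efficient randomized response mechanism}\label{sec:mech}
\subsection{The Gaussian threshold response (GTR) mechanism}
We first enclose the columns of $W$ in an ellipsoid. Let
\begin{equation}\label{eq:Gamma}
\Gamma:=\min\{\|R\|_F:\ w_x=b+Ra_x\text{ and }\|a_x\|\le1\text{ for all }x\}.
\end{equation}
Equivalently, $\Gamma^2$ is the minimum of $\Tr S$ subject to $S\succeq(w_x-b)(w_x-b)^\top$ for all $x$, which is a semidefinite program in $(S,b)$. By appending a zero column to $R$ we may assume $\|a_x\|=1$. Each individual runs Algorithm \ref{alg:gtr}, and the analyst averages the responses.

\begin{algorithm}[ht]
\caption{GTR}\label{alg:gtr}
\KwIn{A solution $b,R,(a_x)$ of \eqref{eq:Gamma} with $\|a_x\|=1$, and a category $X$}
\Repeat{$Y$ is accepted}{
Draw a standard Gaussian vector $Y$.

Accept $Y$ with probability $1$ if $\ip{Y}{a_X}\ge m$, and with probability $e^{-\epsilon}$ otherwise.
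}
\Return{$Z=b+RY/m$}
\end{algorithm}

\subsection{Accuracy of GTR}
The threshold $m$ is chosen so that $Y$ has mean $ma_X$ and identity covariance. This gives the first part of the next theorem, which is proved in Appendix \ref{app:upper}.

\begin{thm}\label{thm:upper}
For every workload and every $\epsilon>0$, the following hold.
\begin{enumerate}[(i)]
\item GTR is $\epsilon$-LDP and unbiased, and the average of $n$ responses has risk $(\Gamma^2/m^2+\sigma^2)/n$.
\item If $0<\eta<1/5$ and $n\ge10K^3/(\kappa\eta^4)$, then $nR_n^*(W)\ge(1-5\eta)\Gamma^2/\kappa$. Hence the risk of GTR is at most
\[
\frac{\rho(\epsilon)}{1-5\eta}\,R_n^*(W)+\frac{\sigma^2}{n}.
\]
\item We have $\sup_\theta V(\theta)\ge\Gamma^2/\kappa$, and $V(\theta)\ge\Gamma^2/(\kappa\min\{4,e^\epsilon\})$ for every $\theta$.
\end{enumerate}
\end{thm}

GTR can be run in polynomial time with finite precision and exact privacy, at an arbitrarily small relative loss (Remark \ref{rem:bits}).

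\begin{ex}[\textbf{The histogram}]
For $W=I_K$, we have $\Gamma^2=(K-1)^2/K$. When $K/(e^\epsilon+1)$ is an integer, subset selection has risk $\Gamma^2/(\kappa n)$ \citep{YB}. It therefore gains the whole factor $\rho(\epsilon)$ over GTR by using the structure of this workload. The next section shows that such structure can be present and still be computationally out of reach.
\end{ex}

\section{Constructing hard workloads}\label{sec:hard}
Call $r:[K]\to(0,\infty)$ \emph{admissible} for $\theta$ if $\E_\theta r(X)=1$ and $\max r\le e^\epsilon\min r$. These are the normalized likelihoods of private responses. For vectors $u_1,\dots,u_K\in\R^d$ with $\E_\theta u_X=0$, define
\begin{equation}\label{eq:Ttau}
T:=\E_\theta\ip{u_X}{w_X},\qquad \tau:=\sup_{r\text{ admissible}}\|\E_\theta[r(X)u_X]\|.
\end{equation}
Such vectors certify that the risk is at least about $T^2/(n\tau^2)$ (Lemma \ref{lem:info}). We will map a 3CNF formula to a workload that has a very good mechanism if the formula is satisfiable, and a strong certificate if it is not. Below, $s$ is the size of the formula, and $o(1)$ refers to $s\to\infty$.

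\begin{defn}\label{def:gen}
An \emph{$\eta$-generator} is a randomized algorithm that takes a 3CNF formula and either rejects or outputs vectors $w_x,u_x\in\mathbb Q^d$, $x\in[K]$, with $d\le K$. With $\theta$ uniform in \eqref{eq:Ttau}, every output must satisfy
\begin{equation}\label{eq:check}
\textstyle\sum_xu_x=0,\qquad \max_x\|u_x\|\le K,\qquad \max_x\|w_x\|\le\eta,\qquad T\ge1-\eta.
\end{equation}
Moreover, with probability $1-o(1)$:
\begin{enumerate}[(G1)]
\item If the formula is satisfiable, the algorithm does not reject, and some unbiased $\epsilon$-LDP mechanism has $\E[\|Z\|^2\mid X=x]\le(1+\eta)/\kappa$ for all $x$.
\item If the formula is unsatisfiable, the algorithm rejects or $\tau\le m+\eta$.
\end{enumerate}
\end{defn}

The constants $m$ and $\sqrt\kappa$ have a common meaning. The largest value of $\E[rF]$ over admissible $r$ is $m$ when $F$ is standard normal. It is $\sqrt\kappa$ when $F$ has the standardized two-point law
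\begin{equation}\label{eq:xi}
\mathbb P(\xi=e^{\epsilon/2})=\frac1{1+e^\epsilon},\qquad \mathbb P(\xi=-e^{-\epsilon/2})=\frac{e^\epsilon}{1+e^\epsilon}.
\end{equation}
So we seek a space of functions that contains near-copies of $\xi$ when the formula is satisfiable, and only near-Gaussian functions otherwise. One copy of $\xi$ is not enough, because a mechanism must be accurate in every direction of the workload. We need a workload that is spanned by such copies, and we must write it down without knowing any of them. We begin with this second requirement.

\subsection{An encoding whose solutions can be simulated}
A \emph{label} of a Boolean constraint is a satisfying assignment to the variables it reads. A solution $\pi$ of a system of constraints gives a label $\pi(c)$ to each constraint $c$. In the system below, each constraint belongs to a clause of an auxiliary 3CNF formula in which every variable occurs $O(1)$ times. The \emph{load} of a tuple of constraints is the largest number of its entries whose clauses contain a common variable of that formula.

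\begin{prop}\label{prop:zk}
For every $L\ge2$ there are constants $B$ and $\gamma\in(0,1)$ and a polynomial-time map from 3CNF formulas of size $s$ to systems of $\nu$ constraints, where $s\le\nu\le s(\log s)^{O(1)}$. Each constraint has bounded arity and $B$ labels, each clause has $O(1)$ constraints, and the following hold.
\begin{enumerate}[(i)]
\item If the formula is unsatisfiable, every assignment violates at least $\gamma\nu$ constraints.
\item If it is satisfiable, there is a random solution $\pi$ with two properties. First, the labels of constraints from distinct clauses contain independent uniform bits. Second, for every tuple $(c_1,\dots,c_j)$ of load at most $L$, the law of $(\pi(c_1),\dots,\pi(c_j))$ is computed from the formula alone in time $2^{O(j)}\nu^{O(1)}$.
\end{enumerate}
\end{prop}

A proof is given in Appendix \ref{app:zk}. We call the algorithm in (ii) the \emph{simulator}. It can be run on any formula, satisfiable or not.

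\subsection{A space of nearly Gaussian polynomials}
Let $\mathrm h_j$ be the orthonormal Hermite polynomials. For $g\in\R^N$, let $H_j(g)$ be the symmetric $j$-tensor with $\ip{v^{\otimes j}}{H_j(g)}=\mathrm h_j(\ip vg)$ for all unit $v$. Put $H(g):=(H_1(g),\dots,H_J(g))\in\R^d$, where $d=N+\dots+N^J$. For standard Gaussian $g$, the vector $H(g)$ has mean zero, and its covariance is the projector onto tuples of symmetric tensors. We write $\mathcal W_p$ for the Wasserstein distances. A solution $\pi$ is encoded by the unit vector
\[
a_\pi:=\nu^{-1/2}\sum_ce_{c,\pi(c)}\in\R^{\nu B}.
\]

\begin{prop}\label{prop:gauss}
Fix $J$, $L$ and $\zeta>0$, and let $k=2\lceil\sqrt\nu\rceil$. There is a constant $t$ such that, with $N=(\nu B)^{kt}$, one can compute in time $N^{O(1)}$ a space $\mathcal V\subseteq\R^d$ of tuples of symmetric tensors with the following properties.
\begin{enumerate}[(i)]
\item For every solution $\pi$ and all reals $p_1,\dots,p_J$, we have $(p_j\,a_\pi^{\otimes ktj})_{j\le J}\in\mathcal V$.
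\item If the formula is unsatisfiable, then $\mathcal W_1(\ip A{H(g)},G)\le\zeta$ for every unit $A\in\mathcal V$.
\end{enumerate}
\end{prop}

A proof is given in Appendix \ref{app:gauss}.

\subsection{The generator}\label{sec:gen}
Fix a small $\alpha>0$. Realize $\xi$ in \eqref{eq:xi} as a threshold function of $G$, and truncate its Hermite expansion to a polynomial $p=\sum_{j=1}^Jp_j\mathrm h_j$ with $\E(p(G)-\xi)^2\le\alpha^2$. Then $1-\alpha^2\le\sum_jp_j^2\le1$. There are an integer $I\ge2J$ and $\beta>0$ such that, for every random variable $U$,
\begin{equation}\label{eq:moments}
\max_{i\le I}|\E U^i-\E G^i|\le\beta\quad\Longrightarrow\quad\mathcal W_2(p(U),\xi)\le2\alpha.
\end{equation}
Indeed, if all moments of a sequence $U_l$ converge to those of $G$, then $p(U_l)\to p(G)$ in law and in second moment, and hence in $\mathcal W_2$.

Apply Propositions \ref{prop:zk} and \ref{prop:gauss} with $L=2I$ and $\zeta=\eta/(2\lambda)$. Let $\mathcal T$ be the set of $kt$-tuples of constraints with load at most $2$, and define
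\begin{equation}\label{eq:z}
v_\pi:=|\mathcal T|^{-1/2}\sum_{(c_i)\in\mathcal T}\ \bigotimes_{i=1}^{kt}e_{c_i,\pi(c_i)}\in\R^N,\qquad z_\pi:=(p_j\,v_\pi^{\otimes j})_{j\le J}\in\R^d.
\end{equation}
For $i\le I$, each nonzero entry of $\E_\pi v_\pi^{\otimes i}$ involves a tuple of load at most $2I$, so the simulator computes it. Algorithm \ref{alg:gen} uses only these moments.

\begin{algorithm}[ht]
\caption{Generator of hard workloads}\label{alg:gen}
Compute $\mathcal V$ and its projector $P_{\mathcal V}$, and set $K=d^2$.

Use the simulator to compute $M_i=\E_\pi v_\pi^{\otimes i}$ for $i\le I$, and from them $\Lambda=\E_\pi z_\pi z_\pi^\top$.

\For{$x=1,\dots,K$}{
Draw $g_x\sim\mathcal N(0,I_N)$ and set $u_x=P_{\mathcal V}H(g_x)$.

Set $w_x=\Lambda H(g_x)$ if $|\ip{M_i}{g_x^{\otimes i}}-\E G^i|\le\beta/2$ for all $i\le I$, and $w_x=0$ otherwise.
}
Subtract from each $u_x$ the mean of $u_1,\dots,u_K$. Reject unless \eqref{eq:check} holds.
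\end{algorithm}

\begin{prop}\label{prop:gen}
For all $\epsilon>0$ and $\eta\in(0,1)$, Algorithm \ref{alg:gen} with $\alpha$ small enough is an $\eta$-generator. Its running time is $2^{\sqrt s(\log s)^{O(1)}}$.
\end{prop}

When $\epsilon$ is not large, scale mixtures of Gaussians are no more useful than Gaussians, and a smaller construction suffices.

\begin{prop}\label{prop:np}
For all $\epsilon\in(0,3/2]$ and $\eta\in(0,1)$, there is a polynomial-time $\eta$-generator.
\end{prop}

These two propositions are proved in Appendices \ref{app:gen} and \ref{app:np}.

\section{Theoretical analysis}\label{sec:theory}
Theorem \ref{thm:upper} raises two questions. (i) Can an efficient protocol, perhaps an adaptive one, achieve a factor below $\rho(\epsilon)$? (ii) Can one at least compute the optimal variance more precisely? Both answers are negative under the following assumption.

\begin{asmp}\label{asmp:eth}
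Satisfiability of 3CNF formulas of size $s$ has no bounded-error randomized algorithm with running time $2^{\sqrt s(\log s)^{O(1)}}$.
\end{asmp}

Assumption \ref{asmp:eth} follows from the randomized ETH, which excludes time $2^{o(s)}$ when $s$ counts clauses \citep{IPZ}.

\begin{thm}\label{thm:main}
Fix any $\epsilon,\delta,C>0$. Under Assumption \ref{asmp:eth}, the following hold.
\begin{enumerate}[(i)]
\item No polynomial-time $\epsilon$-LDP protocol has risk at most
\[
(\rho(\epsilon)-\delta)\,R_n^*(W)+C\,\frac{\sigma^2}{n}
\]
for all workloads $W$ and all $n\ge|W|^C$.
\item No randomized polynomial-time algorithm approximates $\sup_\theta V(\theta)$, or $V(\theta)$ at the uniform distribution, within a factor $\rho(\epsilon)-\delta$.
\end{enumerate}
\end{thm}

Here, to approximate $V$ within a factor $c$ means to output a number in $[V,cV]$.

\begin{thm}\label{thm:np}
For $\epsilon\le3/2$, Theorem \ref{thm:main} holds with Assumption \ref{asmp:eth} replaced by $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
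\end{thm}

Both theorems are proved in Appendix \ref{app:main}. Together with Theorem \ref{thm:upper}(ii), they identify $\rho(\epsilon)$ as the exact threshold. In particular, adaptivity does not improve the best guarantee available in polynomial time.

\section{Numerical results}\label{sec:num}
Table \ref{tab:rho} evaluates \eqref{eq:const}. As $\epsilon\to0$, we have $m\sim\epsilon/\sqrt{2\pi}$ and $\kappa\sim\epsilon^2/4$, so $\rho\to\pi/2$. As $\epsilon\to\infty$, the relation $\E(G-m)_+\sim\varphi(m)/m^2$ gives $m^2\sim2\epsilon$, so $\rho\sim e^\epsilon/(8\epsilon)$. The risk is inversely proportional to $n$, so $\rho$ can also be read as a factor in the number of individuals.

\begin{table}[ht]
\centering
\caption{The price of polynomial time}\label{tab:rho}
\begin{tabular}{ccccccc}
\toprule
$\epsilon$ & $\to0$ & $0.5$ & $1$ & $2$ & $5$ & $10$\\ \midrule
$m$ & $0$ & $0.199$ & $0.397$ & $0.786$ & $1.851$ & $3.260$\\
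$\rho(\epsilon)$ & $1.57$ & $1.61$ & $1.72$ & $2.23$ & $10.7$ & $518$\\ \bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
We determined how well the optimal $\epsilon$-LDP protocol for a linear workload can be approximated in polynomial time. A non-adaptive Gaussian mechanism attains the factor $\rho(\epsilon)$, up to the non-private error. Under the randomized ETH, no efficient protocol attains a smaller one.

The hardness is a worst-case statement over workloads. It leaves room for better mechanisms on structured workloads, as the histogram shows. Two questions remain. The first is whether $\mathrm{NP}\not\subseteq\mathrm{BPP}$ suffices for every $\epsilon$. The second concerns the design problem at a prescribed $\theta$, where Theorems \ref{thm:upper}(iii) and \ref{thm:main}(ii) leave a factor $\min\{4,e^\epsilon\}$ between the algorithm and the lower bound.

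\appendix
\section{Proofs}

\subsection{Preliminary results}
\begin{lem}\label{lem:ratio}
Let $r$ be admissible for $\theta$.
\begin{enumerate}[(i)]
\item $\E_\theta(r-1)^2\le\kappa$.
\item If $\E_\theta F=0$ and $\E_\theta(F-m)_+\le\E(G-m)_++\zeta$ with $\zeta\ge0$, then $\E_\theta[rF]\le m+\lambda\zeta$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $c=\min r\le1$. Since $\E_\theta[(r-c)(e^\epsilon c-r)]\ge0$, we have $\E_\theta(r-1)^2\le(1-c)(e^\epsilon c-1)\le\kappa$. For (ii), take expectations in $r(F-m)\le c(F-m)+c\lambda(F-m)_+$ and use $\lambda\E(G-m)_+=m$.
\end{proof}

\begin{lem}\label{lem:info}
Let $\theta,u,T,\tau$ be as in \eqref{eq:Ttau}, with $\max_x\|u_x\|\le U$.
\begin{enumerate}[(i)]
\item $\tau^2V(\theta)\ge T^2$.
\item Let $\eta\in(0,1)$ and $a=\eta/(U\sqrt d)$. Let $h\in[-a,a]^d$ have independent coordinates with density proportional to $(1-h_i^2/a^2)^2$, and put $\theta_h(x)=\theta(x)(1+\ip{u_x}h)$. Every $\epsilon$-LDP protocol satisfies
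\[
\E_h\E_{\theta_h}\|\hat w-W\theta_h\|^2\ \ge\ \frac{T^2}{n\tau^2(1-\eta)^{-2}+10d^2U^2/\eta^2}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $Z$ be unbiased and $\epsilon$-LDP. Let $r_Z(x)$ be the density of its law given $X=x$ with respect to its law under $\theta$. Then $r_Z$ is almost surely admissible, and
\[
T=\E_\theta\ip{u_X}{Z-W\theta}=\E\Big\langle\sum_x\theta(x)r_Z(x)u_x,\ Z-W\theta\Big\rangle.
\]
The Cauchy--Schwarz inequality gives the claim.

(ii) Since $|\ip{u_x}h|\le\eta$, each $\theta_h$ is a probability vector. Grouping the messages by sender, the density of a transcript $\omega$ given $x_{1:n}$ has the form $\prod_iq_i(\omega,x_i)$. Privacy gives $q_i(\omega,x)\le e^\epsilon q_i(\omega,x')$ for almost every transcript, so $q_i(\omega,\cdot)$ is proportional to an admissible $r_i$. The score for $h$ is $\sum_iS_i$, where
\[
S_i=\frac{\E_\theta[r_iu_X]}{1+\ip{\E_\theta[r_iu_X]}h},\qquad \|S_i\|\le\frac\tau{1-\eta}.
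\]
For $i\ne j$,
\[
\E_{\theta_h}\ip{S_i}{S_j}=\sum_{x_{1:n}}\theta(x_i)\theta(x_j)\ip{u_{x_i}}{u_{x_j}}\prod_{l\ne i,j}\theta_h(x_l)\int\prod_lq_l(\omega,x_l)\,\mathrm d\omega=0,
\]
because the integral is $1$ and $\E_\theta u_X=0$. In the same way, $\E_{\theta_h}S_i=0$. The score $S_0$ of the prior has $\E\|S_0\|^2=10d/a^2$. So the second moment of $S=S_0+\sum_iS_i$ is at most the denominator in the statement. Integration by parts in $h$ gives $\E\ip{\hat w-W\theta_h}S=\E\operatorname{div}_h(W\theta_h)=T$, and we apply the Cauchy--Schwarz inequality again.
\end{proof}

\subsection{Proofs for the accuracy of GTR}\label{app:upper}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
(i) Given $X=x$, the density of $Y$ relative to the Gaussian measure is
\[
\frac{1+\lambda\,\mathbb I(\ip y{a_x}\ge m)}{1+\lambda\bar\Phi(m)}.
\]
The denominator does not depend on $x$, so GTR is $\epsilon$-LDP. The equation for $m$ reads $\lambda\varphi(m)=m(1+\lambda\bar\Phi(m))$. Hence
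\[
\E\ip Y{a_x}=\frac{\lambda\varphi(m)}{1+\lambda\bar\Phi(m)}=m,\qquad \E\ip Y{a_x}^2=1+\frac{\lambda m\varphi(m)}{1+\lambda\bar\Phi(m)}=1+m^2.
\]
The component of $Y$ orthogonal to $a_x$ is an independent standard Gaussian. So $Y$ has mean $ma_x$ and identity covariance. Thus $\E Z=w_x$ and $\E\|Z-w_x\|^2=\|R\|_F^2/m^2$, for any feasible factorization. Adding the variance of $w_X$ proves (i).

(ii) For $S\succ0$ and any $b$, let $D=\max_x(w_x-b)^\top S^{-1}(w_x-b)$. The matrix $R=\sqrt D\,S^{1/2}$ is feasible in \eqref{eq:Gamma}, so $\Gamma\le(\Tr S+D)/2$. The function
\[
\Psi(S,b,\theta)=\tfrac12\big(\Tr S+\E_\theta(w_X-b)^\top S^{-1}(w_X-b)\big)
\]
is convex in $(S,b)$ and linear in $\theta$. By Sion's minimax theorem,
\[
\Gamma\le\max_\theta\inf_{S,b}\Psi(S,b,\theta)=\max_\theta\Tr\Sigma_\theta^{1/2}.
\]
This formula also shows that $\Tr\Sigma_\theta^{1/2}$ is concave in $\theta$. Mix a maximizer with the uniform distribution, giving the latter weight $\eta$. The resulting $\theta$ has $\Tr\Sigma_\theta^{1/2}\ge(1-\eta)\Gamma$.

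By restricting to the affine span of the columns, we may assume that $d\le K$ and that $\Sigma_\theta$ is invertible. Put $u_x=\Sigma_\theta^{-1/2}(w_x-W\theta)$. Then $T=\Tr\Sigma_\theta^{1/2}$ and $\|u_x\|^2\le1/\theta(x)\le K/\eta$. For a unit vector $a$, Lemma \ref{lem:ratio}(i) gives $\E_\theta[r\ip a{u_X}]=\E_\theta[(r-1)\ip a{u_X}]\le\sqrt\kappa$. So $\tau^2\le\kappa$. Lemma \ref{lem:info}(ii) now yields
\[
nR_n^*\ge\frac{(1-\eta)^2\Gamma^2}{\kappa((1-\eta)^{-2}+\eta)}\ge(1-5\eta)\frac{\Gamma^2}\kappa.
\]

(iii) The first claim follows from Lemma \ref{lem:info}(i) with the same $u$, as $\eta\to0$. For the second, take any $\theta$, and let $Z$ and $r_Z$ be as in the proof of Lemma \ref{lem:info}(i). The operator $Rf=\E_\theta[f(Z)(Z-W\theta)]$ has squared Hilbert--Schmidt norm $\E_\theta\|Z-W\theta\|^2$. It maps $r_Z(x)$, viewed as a function of $Z$, to $w_x-W\theta$. So it suffices to place these $K$ functions in an $L^2$ ball of squared radius $\kappa\min\{4,e^\epsilon\}$. Each has mean $1$ and values in $[e^{-\epsilon},e^\epsilon]$, so its variance is at most $(e^\epsilon-1)(1-e^{-\epsilon})=4\kappa$. Each is also within $\lambda/2=\sqrt{e^\epsilon\kappa}$ of $(\min r_Z+\max r_Z)/2$.
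\end{proof}

\begin{rem}[Finite precision]\label{rem:bits}
Solve \eqref{eq:Gamma} approximately and run Algorithm \ref{alg:gtr} at a slightly smaller level $\epsilon'<\epsilon$. Draw proposals from a fixed $l$-bit approximation of the Gaussian law, and return $b$ if the first $l$ proposals are rejected. For $l$ a large polynomial in $|W|$ and $\log n$, the acceptance probability varies with $X$ by $2^{-\Omega(l)}$. All likelihood ratios are then at most $e^{\epsilon'}(1+2^{-\Omega(l)})\le e^\epsilon$, and the first two moments of $Z$ change by $2^{-\Omega(l)}$. Since $m$ is continuous in $\epsilon$, the relative loss is arbitrarily small.
\end{rem}

\subsection{Proof for the encoding}\label{app:zk}
\begin{proof}[Proof of Proposition \ref{prop:zk}]
We use the quasilinear PCP theorem \citep{Dinur} and the standard reduction to bounded occurrence \citep{PY}. They give, in polynomial time, an auxiliary formula with $s(\log s)^{O(1)}$ clauses, three distinct variables per clause, and $O(1)$ occurrences of each variable. It is satisfiable if the input is. Otherwise every assignment violates a fraction $\gamma_0>0$ of its clauses. Taking disjoint copies if needed, it has at least $s$ clauses.

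Work over $\mathbb F_2$, and let $P=L+1$. Write each variable as a sum of $P$ new variables, its \emph{shares}. A clause $C$ on the variables $b_1,b_2,b_3$ is violated exactly when $(b_1+c_1)(b_2+c_2)(b_3+c_3)=1$, for certain constants $c_i$. Adding each constant to the first share, this product expands as $\sum_{i\in[P]^3}\mu_{C,i}$, where each term depends on one share of each variable.

For each $C$, introduce a \emph{mask} $y_{C,\{i,i'\}}$ for each pair of distinct indices in $[P]^3$, and an \emph{output} $o_{C,i}$ for each index. The constraint $(C,i)$ reads the three shares in $\mu_{C,i}$, the masks that involve $i$, and all outputs of $C$. It requires
\begin{equation}\label{eq:gadget}
o_{C,i}=\mu_{C,i}+\sum_{i'\ne i}y_{C,\{i,i'\}},\qquad \sum_{i'}o_{C,i'}=0.
\end{equation}
All constraints have the same arity and the same number of labels. If all constraints of $C$ hold, summing over $i$ cancels the masks and gives $\sum_i\mu_{C,i}=0$, so $C$ is satisfied. This proves (i) with $\gamma=\gamma_0/P^3$.

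For (ii), fix a satisfying assignment. Choose the shares uniformly subject to their sums, choose the masks uniformly, and define the outputs by the first equation in \eqref{eq:gadget}. This is a random solution, and the masks provide the independent bits.

Given a tuple of load at most $L$, the simulator proceeds as follows. It draws the shares and masks read by the tuple uniformly. It computes $o_{C,i}$ from \eqref{eq:gadget} for each $(C,i)$ in the tuple. For each clause involved, it draws the remaining outputs uniformly subject to the second equation in \eqref{eq:gadget}. At least one output remains, since $L<P^3$.

This law is correct. At most $L<P$ shares of any variable are read, so these shares are independent and uniform. Now condition on all shares and on the masks that are read. The unread masks of $C$ are the edges of a complete graph on the remaining indices. They add a uniform vector of even weight to the remaining outputs, independently for each clause. The parity of these outputs is fixed by \eqref{eq:gadget}. Finally, the simulator uses $O(j)$ random bits, so its law can be tabulated in the stated time.
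\end{proof}

\subsection{Proofs for the space of polynomials}\label{app:gauss}
We work over $\mathbb C$ at first. Let $\mathcal A\subseteq\mathbb C^{\nu B}$ consist of the vectors $a$ for which there are numbers $b_0$ and $b_y$, one for each variable $y$ of the system, with
\[
\sum_\ell a_{c,\ell}=b_0\ \text{ for all }c,\qquad \sum_{\ell:\,\ell(y)=1}a_{c,\ell}=b_y\ \text{ for all }c\text{ that read }y.
\]
A tuple of indices has a \emph{conflict} if it contains $(c,\ell)$ and $(c,\ell')$ with $\ell\ne\ell'$. Let $\mathcal S$ be the space of symmetric tensors in $\mathcal A^{\otimes k}$ that vanish on all tuples with a conflict. For every solution $\pi$, we have $a_\pi^{\otimes k}\in\mathcal S$.

\begin{lem}\label{lem:birthday}
If the formula is unsatisfiable, there is $c_1=c_1(\gamma,B)>0$ such that $|\ip S{a_1\otimes\dots\otimes a_k}|^2\le1-c_1$ for all unit $S\in\mathcal S$ and all unit $a_1,\dots,a_k$.
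\end{lem}
\begin{proof}
A symmetric tensor attains its largest overlap with a unit product tensor at some $a^{\otimes k}$ \citep{Banach,Hub}. Projecting and renormalizing, we may take $a\in\mathcal A$. The squared overlap is at most the probability that $k$ independent draws from the distribution $(|a_{c,\ell}|^2)$ have no conflict.

Let $\ell_c$ maximize $|a_{c,\ell}|$. Put $\delta_c=\sum_{\ell\ne\ell_c}|a_{c,\ell}|^2$ and $\Delta=\sum_c\delta_c$. We claim that $\Delta\ge\gamma/(64B)$. Suppose not. The first equation defining $\mathcal A$ gives $\|a_c-b_0e_{\ell_c}\|_1\le2\sqrt{B\delta_c}$. Hence $1\le\sqrt\nu|b_0|+2\sqrt{B\Delta}$, and $|b_0|\ge1/(2\sqrt\nu)$. Call $c$ \emph{clean} if $2\sqrt{B\delta_c}<|b_0|/2$. Every other $c$ has $\delta_c\ge1/(64B\nu)$, so fewer than $\gamma\nu$ constraints are not clean. If a clean $c$ reads $y$, then $|b_y-b_0\ell_c(y)|<|b_0|/2$. So the labels of the clean constraints agree on every variable. This contradicts Proposition \ref{prop:zk}(i) and proves the claim.

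Let $q_c\ge\delta_c/B$ be the second largest of the numbers $|a_{c,\ell}|^2$. Let $E_c$ be the event that the two most likely labels of $c$ are both drawn. Splitting the draws into two halves,
\[
\mathbb P(E_c)\ge(1-e^{-kq_c/2})^2\ge\min\{kq_c,1\}^2/9.
\]
Put $c_0=\gamma/(64B^2)\le\sum_cq_c$. Since $k^2\ge\nu$, the Cauchy--Schwarz inequality gives $\sum_c\min\{kq_c,1\}^2\ge c_0^2$. The events $E_c$ are increasing functions of disjoint sets of multinomial counts, and such counts are negatively associated \citep{JP}. So the probability of no conflict is at most $\prod_c(1-\mathbb P(E_c))\le\exp(-c_0^2/9)$.
\end{proof}

\begin{lem}\label{lem:L}
For every $\zeta_0>0$ there is a constant $t$ such that one can compute, in time $N^{O(1)}$, a subspace $\mathcal L\subseteq\R^N\otimes\R^N$ with two properties. It contains $a_\pi^{\otimes kt}\otimes a_\pi^{\otimes kt}$ for every solution $\pi$. If the formula is unsatisfiable, then $\|P_{\mathcal L}(A\otimes A')\|\le\zeta_0\|A\|\|A'\|$ for all $A,A'\in\R^N$.
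\end{lem}
\begin{proof}
On two copies of $(\mathbb C^{\nu B})^{\otimes k}$, let $\Pi=\prod_{i\le k}(\mathrm{Id}+\mathrm{swap}_i)/2$, where $\mathrm{swap}_i$ exchanges the $i$th factors of the two copies. Let $Q(A,A')=\|\Pi(A\otimes A')\|^2$ for unit $A,A'$. Theorem 1 of \citet{HM} states that $Q(A,A)\le1-11c/512$ if the largest squared overlap of $A$ with a unit product tensor is $1-c$. Their Lemma 2 states that $Q(A,A')=2^{-k}\sum_{D\subseteq[k]}\Tr(A_DA'_D)$, where $A_D$ is the reduced density matrix on the factors in $D$. It follows that $Q(A,A')\le(Q(A,A)+Q(A',A'))/2$.

For a positive operator $M$ on two copies of a space, let $\operatorname{val}(M)$ be the maximum of $\ip{A\otimes A'}{M(A\otimes A')}$ over unit $A,A'$. Take $M=(P_{\mathcal S}\otimes P_{\mathcal S})\Pi(P_{\mathcal S}\otimes P_{\mathcal S})$. For an unsatisfiable formula, Lemma \ref{lem:birthday} and the facts above give $\operatorname{val}(M)\le1-11c_1/512$.

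Each $(\mathrm{Id}+\mathrm{swap}_i)/2$ is a multiple of the average of $(aa^*)^{\otimes2}$ over complex unit vectors $a$. So $M=\sum_lD_l\otimes D_l'$ with $D_l,D'_l\succeq0$. As in \citet{HM}, this implies $\operatorname{val}(M\otimes M')\le\operatorname{val}(M)\operatorname{val}(M')$ for every $M'\succeq0$. Indeed, given unit $A,A'$, the partial traces $\varrho_l=\Tr_1[(D_l\otimes\mathrm{Id})AA^*]$ and their analogues $\varrho_l'$ are positive, and the quadratic form equals
\[
\sum_l\Tr[M'(\varrho_l\otimes\varrho_l')]\le\operatorname{val}(M')\sum_l\Tr\varrho_l\,\Tr\varrho_l'\le\operatorname{val}(M')\operatorname{val}(M).
\]
Choose $t$ with $(1-11c_1/512)^t\le\zeta_0^2$. Let $\mathcal L$ be the space of real vectors fixed by the rational matrix $M^{\otimes t}$. It contains the required tensors, and $P_{\mathcal L}\preceq M^{\otimes t}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
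Let $\mathcal V_1=\R^N$. For $j\ge2$, let $\mathcal V_j$ consist of the symmetric tensors in $\mathcal L\otimes(\R^N)^{\otimes(j-2)}$. Put $\mathcal V=\bigoplus_{j\le J}\mathcal V_j$. Part (i) is immediate.

Suppose the formula is unsatisfiable, and let $A_j\in\mathcal V_j$ and $1\le l<j$. We claim that $A_j$, viewed as an $N^l\times N^{j-l}$ matrix, has operator norm at most $\zeta_0\|A_j\|$. Take unit tensors $D,D'$ of orders $l$ and $j-l$. By symmetry, $A_j$ is fixed by $P_{\mathcal L}$ acting on the first factor of $D$ and the first factor of $D'$. Expand the other factors in a basis, as $D=\sum_aD_a\otimes e_a$ and $D'=\sum_bD'_b\otimes e_b$. Then
\[
\ip{A_j}{D\otimes D'}^2\le\|A_j\|^2\sum_{a,b}\|P_{\mathcal L}(D_a\otimes D'_b)\|^2\le\zeta_0^2\|A_j\|^2,
\]
as claimed. Consequently, for a unit $A=(A_j)\in\mathcal V$, the contraction of $A_i$ and $A_j$ along $l$ indices satisfies
\begin{equation}\label{eq:contr}
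\|A_i\otimes_lA_j\|\le\zeta_0\qquad\text{for }1\le l\le\min\{i,j\},\text{ unless }l=i=j.
\end{equation}

Let $F_j=\ip{A_j}{H_j(g)}$ and $F=\sum_jF_j$, which has mean zero and variance one. The Malliavin--Stein bound \citep[Chapter 5]{NP} states that
\[
\mathcal W_1(F,G)\le\E\Big|1-\sum_{i,j}j^{-1}\ip{\nabla F_i}{\nabla F_j}\Big|.
\]
The product formula for Wiener chaos \citep[Chapter 2]{NP} gives
\[
j^{-1}\ip{\nabla F_i}{\nabla F_j}=\sum_{l=1}^{\min\{i,j\}}c_{ijl}\,\ip{A_i\otimes_lA_j}{H_{i+j-2l}(g)},
\]
where $H_0=1$, the constants $c_{ijl}$ depend only on their indices, and $c_{jjj}=1$. The terms with $l=i=j$ add up to $1$. By \eqref{eq:contr}, each other term has $L^2$ norm at most $|c_{ijl}|\zeta_0$. So $\mathcal W_1(F,G)\le C_J\zeta_0$, where $C_J$ depends only on $J$. We take $\zeta_0=\zeta/C_J$.
\end{proof}

\subsection{Proofs for the generator}\label{app:gen}
The next lemma turns a family of near-copies of $\xi$ into a mechanism.

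\begin{lem}\label{lem:plant}
Let $\alpha\in(0,1)$. Let $z$ be a random vector with $\|z\|\le1$ and $\E|\ip z{z'}|\le\alpha^4$, where $z'$ is an independent copy. For each $x\in[K]$, let $f_x$ be a random variable on the same space such that $f_x\equiv0$ or $\mathcal W_2(f_x,\xi)\le2\alpha$. Suppose $\|w_x-\E[f_xz]\|\le\alpha/\sqrt K$. Then $\|w_x\|\le4\alpha$, and some unbiased $\epsilon$-LDP mechanism has
\[
\E[\|Z\|^2\mid X=x]\le\frac{(1+\alpha)^2}{(1-\alpha)\kappa}+10\alpha(1+m^{-2})\quad\text{for all }x.
\]
\end{lem}
\begin{proof}
We have $\|\E z\|^2=\E\ip z{z'}\le\alpha^4$ and $\|\E zz^\top\|_F^2=\E\ip z{z'}^2\le\alpha^4$. Hence $\|\E[f_xz]\|\le\alpha(\E f_x^2)^{1/2}\le3\alpha$, which gives the first claim.

Enlarge the probability space by an independent uniform variable. For each $x$ with $f_x\not\equiv0$, choose $\xi_x$ with the law \eqref{eq:xi} and $\E(f_x-\xi_x)^2\le4\alpha^2$. For the other $x$, put $\xi_x=0$.

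On input $x$, the first mechanism draws a point of the probability space with density $1+\sqrt\kappa\,\xi_x$ and returns $Z_1=(z-\E z)/\sqrt\kappa$. The density lies between $(1+e^{-\epsilon})/2$ and $(1+e^\epsilon)/2$, whose ratio is $e^\epsilon$. So this mechanism is $\epsilon$-LDP. Its mean is $\E[\xi_xz]$, and $\|Z_1\|\le(1+\alpha)/\sqrt\kappa$.

The second mechanism handles the remainder $w_x-\E[\xi_xz]$. The operator $R_0f=\E[fz]$ has Hilbert--Schmidt norm at most $1$. Let $D$ be the matrix with columns $w_x-\E[f_xz]$, so that $\|D\|_F\le\alpha$. The remainder equals $Ra_x$, where
\[
R=\sqrt2\,[\,2\alpha R_0,\ D\,],\qquad a_x=\tfrac1{\sqrt2}\big((f_x-\xi_x)/(2\alpha),\ e_x\big).
\]
Here $\|a_x\|\le1$ and $\|R\|_F^2\le10\alpha^2$. Run GTR with this factorization, restricted to the span of the $a_x$. Its output $Z_2$ has the remainder as its mean, and $\E\|Z_2\|^2\le10\alpha^2(1+m^{-2})$.

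Finally, return $Z_1/(1-\alpha)$ with probability $1-\alpha$, and $Z_2/\alpha$ otherwise.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gen}]
The constants are fixed in the order $\alpha$, $J$, $(I,\beta)$, $(B,\gamma)$, $t$, and none depends on $s$. We choose $\alpha\le\eta/4$ so that the bound in Lemma \ref{lem:plant} is at most $(1+\eta)/\kappa$. The running time is $N^{O(1)}=2^{O(\sqrt\nu\log\nu)}$. We analyze exact Gaussian samples. Computing with $K$ bits of precision is covered by the tolerance in Lemma \ref{lem:plant}, the margin $\beta/2$ in the moment test, and the $o(1)$ terms below.

Write $u_x^0=P_{\mathcal V}H(g_x)$ for the vectors before centering. They have mean zero and $\E\|u_x^0\|^2\le d$. Since $K=d^2$, with probability $1-o(1)$ their average has norm $o(1)$ and $\max_x\|u_x\|\le K$.

\emph{Unsatisfiable formulas.} For $\|A\|\le1$, we have $\ip A{u_x^0}=\ip{P_{\mathcal V}A}{H(g_x)}$. Since $m>0$, scaling a variable down does not increase its excess over $m$. So Proposition \ref{prop:gauss}(ii) gives $\E(\ip A{u_x^0}-m)_+\le\E(G-m)_++\zeta$. By symmetrization and the contraction inequality for Rademacher averages,
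\[
\E\sup_{\|A\|\le1}\Big[\frac1K\sum_x(\ip A{u_x^0}-m)_+-\E(\ip A{u_1^0}-m)_+\Big]\le2\sqrt{d/K}=o(1).
\]
The supremum is nonnegative, so it is $o(1)$ with probability $1-o(1)$. Centering adds another $o(1)$. Lemma \ref{lem:ratio}(ii), applied to $F(x)=\ip A{u_x}$, gives $\tau\le m+\lambda\zeta+o(1)\le m+\eta$. This is (G2).

\emph{Satisfiable formulas.} A uniform $kt$-tuple has load at least $3$ with probability $O(\nu(kt/\nu)^3)=o(1)$. Hence $\ip{v_\pi}{a_\pi^{\otimes kt}}=1-o(1)$, and Proposition \ref{prop:gauss}(i) gives
\begin{equation}\label{eq:close}
\|z_\pi-P_{\mathcal V}z_\pi\|=o(1)\quad\text{uniformly in }\pi.
\end{equation}
For independent $\pi,\pi'$, the product $\ip{v_\pi}{v_{\pi'}}$ is the fraction of tuples in $\mathcal T$ on which they agree. Each such tuple involves at least $kt/2$ clauses. So Proposition \ref{prop:zk}(ii) gives
\begin{equation}\label{eq:orth}
0\le\ip{z_\pi}{z_{\pi'}}\le\ip{v_\pi}{v_{\pi'}},\qquad \E\ip{v_\pi}{v_{\pi'}}\le2^{-kt/2}=o(1).
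\end{equation}

Let $f_x=p(\ip{g_x}{v_\pi})=\ip{z_\pi}{H(g_x)}$ if $g_x$ passes the moment test, and $f_x=0$ otherwise. Then $w_x=\E_\pi[f_xz_\pi]$. Since $\ip{M_i}{g^{\otimes i}}=\E_\pi\ip g{v_\pi}^i$, the hypotheses of Lemma \ref{lem:plant} hold by \eqref{eq:moments} and \eqref{eq:orth}. This gives $\|w_x\|\le\eta$ and the mechanism in (G1).

It remains to show that $T\ge1-\eta$. As a function of $g$, the quantity $\E_\pi\ip g{v_\pi}^i$ has mean $\E G^i$ and variance
\[
\E_{\pi,\pi'}\operatorname{Cov}\big(\ip g{v_\pi}^i,\ip g{v_{\pi'}}^i\big)\le\E G^{2i}\cdot\E\ip{v_\pi}{v_{\pi'}}=o(1),
\]
where the inequality follows from the Hermite expansion of the $i$th power. So the test fails with probability $o(1)$. When it passes, $\ip{u_x^0}{w_x}=\Psi(g_x)$, where
\[
\Psi(g)=\E_\pi\big[\ip{z_\pi}{H(g)}\ip{P_{\mathcal V}z_\pi}{H(g)}\big].
\]
By \eqref{eq:close}, $\E\Psi(g)=\E_\pi\|P_{\mathcal V}z_\pi\|^2\ge1-\alpha^2-o(1)$. Gaussian hypercontractivity bounds the $L^4$ norm of a polynomial of degree $J$ by $3^{J/2}$ times its $L^2$ norm, so $\E\Psi(g)^2\le9^J$. Hence the failed tests change the mean by $o(1)$. By Chebyshev's inequality, $K^{-1}\sum_x\ip{u_x^0}{w_x}\ge1-\alpha^2-o(1)$ with probability $1-o(1)$. Centering changes this by $o(1)$. So \eqref{eq:check} holds, and the algorithm does not reject.
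\end{proof}

\subsection{Proofs for the high-privacy generator}\label{app:np}
Apply Proposition \ref{prop:zk} with $L=2$, and fix integers $j<D$. A \emph{vertex} is a tuple $v$ of $D$ constraints, and its labels are the $B^D$ tuples of labels. A random \emph{question} $y$ for $v$ is formed by choosing $j$ of the $D$ positions uniformly and replacing the constraint at each by a uniform variable that it reads. Each label of $v$ restricts to an answer to $y$.

Consider arrays $a=(a_{v,\ell})$ with the norm $\|a\|^2=\E_v\|a_v\|^2$, where $v$ is uniform. Summing $a_{v,\ell}$ over the labels with a given restriction yields a vector indexed by the answers to $y$. Let $\mathcal H$ be the space of arrays for which this vector, denoted $b_y$, depends only on $y$ and not on $v$.

\begin{lem}\label{lem:smooth}
For every $\zeta\in(0,1)$ there is $j$ such that the following holds for all large enough $D$. If the formula is unsatisfiable, then $\E_v\|a_v\|_\infty\le\zeta\|a\|$ for all $a\in\mathcal H$.
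\end{lem}
\begin{proof}
Consider the game in which one player labels a random constraint, the other assigns a value to a random variable of it, and they win if they agree. Its value is bounded away from $1$. By parallel repetition \citep{Raz}, we can choose $j$ so that the $j$-fold game has value below $\zeta^6/2^{15}$.

Suppose $\|a\|=1$ and $\E_v\|a_v\|_\infty>\zeta$. Call $v$ \emph{good} if $\|a_v\|_\infty\ge\zeta/4$ and $\|a_v\|\le4/\zeta$. The other vertices contribute at most $\zeta/2$ to $\E_v\|a_v\|_\infty$. By the Cauchy--Schwarz inequality, $v$ is good with probability at least $\zeta^2/4$.

Call a label \emph{heavy} if $|a_{v,\ell}|\ge\zeta/(16B^j)$. A good vertex has at most $2^{12}B^{2j}/\zeta^4$ heavy labels. Two distinct labels have the same restriction with probability at most $j/D$. So for large $D$, with probability at least $\zeta^2/8$, the vertex $v$ is good and its heavy labels have distinct restrictions to $y$.

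Consider such a pair $(v,y)$. Each answer has at most $B^j$ preimages, so the labels that are not heavy contribute at most $\zeta/16$ to any coordinate of $b_y$. List the answers at which $|b_y|\ge\zeta/8$. Each is the restriction of a label with $|a_{v,\ell}|\ge\zeta/16$, so the list has at most $2^{12}/\zeta^4$ members. It contains the restriction of the label that maximizes $|a_{v,\ell}|$.

Let the first player give that label, and let the second give a random member of the list. They agree with probability at least $\zeta^6/2^{15}$. Conditioning on the chosen positions and on the constraints outside them gives a strategy for the $j$-fold game with at least this value, a contradiction.
\end{proof}

\begin{lem}\label{lem:mix}
Let $\epsilon\le3/2$ and $f(y)=\E(\sqrt y\,G-m)_+$. If $Y\ge0$ and $\E Y\le1$, then $\E f(Y)\le f(1)$.
\end{lem}
\begin{proof}
We have $\E(G-0.6)_+=0.1686\ldots$ and $\lambda<3.49$, so $m<0.6$. The ratio $\E(G-a)_+/\varphi(a)=\int_0^\infty ye^{-ay-y^2/2}\,\mathrm dy$ decreases in $a$, and it exceeds $1/2$ at $a=0.6$, where $\varphi(a)=0.3332\ldots$. Now $f'(y)=\varphi(m/\sqrt y)/(2\sqrt y)$, so $f(1)\ge f'(1)>0$. Also, $f$ is convex on $[0,m^2]$ and concave on $[m^2,\infty)$. The tangent at $1$ therefore lies above $f$ on $[m^2,\infty)$ and at $0$, and hence everywhere. Taking expectations proves the lemma.
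\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:np}]
Choose $\alpha$ as in the proof of Proposition \ref{prop:gen}. Choose an integer $q$ and a function $\psi:\mathbb Z_q\to\R$ whose law under the uniform measure has mean zero, variance one, and $\mathcal W_2$ distance at most $2\alpha$ from $\xi$. Apply Lemma \ref{lem:smooth} with $\zeta<\eta/(\lambda q)$ and with $D$ even and so large that $2^{-D}\le\alpha^4$.

The categories are the pairs $x=(v,\omega)$, where $v$ is a vertex and $\omega$ assigns an element of $\mathbb Z_q$ to each of its labels. Their number $K=\nu^Dq^{B^D}$ is polynomial in $s$. It is a perfect square, since $D$ and $B$ are even. Let $d=K$, and let $\mathcal F\subseteq\R^K$ consist of the functions
\[
F(v,\omega)=\sum_\ell a^{(\omega_\ell)}_{v,\ell},\qquad a^{(i)}\in\mathcal H\ \ (i\in\mathbb Z_q),\qquad \sum_ia^{(i)}=0.
\]
Put $u_x=\sqrt K\,P_{\mathcal F}e_x$. Functions in $\mathcal F$ have mean zero, so $\sum_xu_x=0$.

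For a satisfiable formula, take independent random solutions $\pi_1,\dots,\pi_D$ and a uniform $i\in\mathbb Z_q$. Give $v=(c_1,\dots,c_D)$ the label $\ell(v)=(\pi_1(c_1),\dots,\pi_D(c_D))$, and define
\[
f_{(v,\omega)}=\psi(\omega_{\ell(v)}+i),\qquad z=K^{-1/2}(f_x)_{x\in[K]},\qquad w_x=\E[f_xz].
\]
Each coordinate of $w_x$ involves two labels of each solution. So the simulator computes $w_x$, to the precision required by Lemma \ref{lem:plant}, in polynomial time. The generator performs this computation on any formula and rejects unless \eqref{eq:check} holds.

If the formula is satisfiable, then $z\in\mathcal F$ and $\|z\|=1$. Hence $\ip{u_x}z=f_x$, and $T=1$ before rounding. Also, $|\ip z{z'}|$ is at most the fraction of vertices at which the two labelings agree, whose mean is at most $2^{-D}$. Lemma \ref{lem:plant} gives (G1).

Suppose the formula is unsatisfiable, and let $\|A\|=1$. The function $F(x)=\ip A{u_x}$ lies in $\mathcal F$, and $\E F^2\le1$. Given $v$, it is a sum of independent centered variables $F_\ell$ with total variance $Y_v=q^{-1}\sum_i\|a_v^{(i)}\|^2$. The mean central limit theorem \citep{Gold} bounds its $\mathcal W_1$ distance from $\sqrt{Y_v}\,G$ by
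\[
Y_v^{-1}\sum_\ell\E|F_\ell|^3\le\max_i\|a_v^{(i)}\|_\infty.
\]
By Lemma \ref{lem:smooth}, the average of this bound over $v$ is at most $\zeta\sum_i\|a^{(i)}\|\le\zeta q$. Since $\E_vY_v\le1$, Lemma \ref{lem:mix} gives $\E(F-m)_+\le\E(G-m)_++\zeta q$. Lemma \ref{lem:ratio}(ii) now gives $\tau\le m+\eta$, which is (G2).
\end{proof}

\subsection{Proofs of the hardness theorems}\label{app:main}
\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:np}]
We may assume $\delta<\rho(\epsilon)$. Given a formula, run the $\eta$-generator of Proposition \ref{prop:gen} for Theorem \ref{thm:main}, or that of Proposition \ref{prop:np} for Theorem \ref{thm:np}. If it rejects, answer ``unsatisfiable''. Otherwise, we show that an algorithm violating (i) or (ii) decides satisfiability in time polynomial in the size of the generator's output. This contradicts the respective assumption.

(ii) Under (G1), $V(\theta)\le(1+\eta)/\kappa$ for all $\theta$. Under (G2), Lemma \ref{lem:info}(i) gives $V(\theta)\ge(1-\eta)^2/(m+\eta)^2$ at the uniform distribution. The ratio of these bounds tends to $\rho(\epsilon)$ as $\eta\to0$. So for small $\eta$, an approximation within $\rho(\epsilon)-\delta$ separates the two cases.

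(i) Suppose a polynomial-time protocol has the stated risk. Clip each coordinate of its estimate to $[-1,1]$, which does not increase the error on our workloads. Take $n=\lceil\max\{|W|^C,10K^4/\eta^3\}\rceil$. Let $\bar R$ be its mean squared error averaged over the prior of Lemma \ref{lem:info}(ii), with $\theta$ uniform and $U=K$.

Under (G1), averaging $n$ responses of the good mechanism shows that $R_n^*\le(1+\eta)/(\kappa n)$. Also $\sigma^2\le\eta^2$. Therefore
\[
n\bar R\le(\rho(\epsilon)-\delta)\frac{1+\eta}\kappa+C\eta^2.
\]
Under (G2), the protocol is still $\epsilon$-LDP, so Lemma \ref{lem:info}(ii) gives
\[
n\bar R\ge\frac{(1-\eta)^2}{(m+\eta)^2(1-\eta)^{-2}+\eta}.
\]
As $\eta\to0$, these bounds tend to $m^{-2}-\delta/\kappa$ and $m^{-2}$. Fix $\eta$ so that they differ by at least $\delta/(2\kappa)$.

It remains to estimate $\bar R$ by simulation. Each coordinate of $h$ is distributed as the median of five uniform variables on $[-a,a]$. So we can sample $h$, and then data from $\theta_h$, in polynomial time with exponentially small error. We run the protocol on these data and record the squared error, which is at most $4d$. By Chebyshev's inequality, $O(n^2d^2)$ repetitions determine $n\bar R$ to within $\delta/(5\kappa)$ with probability at least $0.9$. This decides satisfiability with bounded error.
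\end{proof}

\end{document}
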